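\documentclass{article}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[lemma]{Example}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\var}{\mathrm{var}}
\newcommand{\oids}{\mathrm{oids}}
\newcommand{\adom}{\mathrm{adom}}
\newcommand{\sym}{\mathrm{sym}}
\newcommand{\sh}{\mathrm{sh}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\ex}{\mathrm{ex}}
\newcommand{\inj}{\mathrm{inj}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\dom}{\mathbf{dom}}

\begin{document}

\title{Mapping-equivalence and oid-equivalence of multi-function
object-creating queries:\\ the Henkin case}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

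\begin{abstract}
Object-creating conjunctive queries use Skolem terms to invent
identifiers. They can be compared as queries, up to isomorphism of the
invented identifiers (oid-equivalence), or as schema mappings (logical
entailment). Bonifati, Nutt, Torlone and Van den Bussche proved that both
comparisons are NP-complete for one rule with one head atom containing
one function term.

We extend both results to Henkin programs. These may have any number of
rules, head atoms and function symbols, provided that terms are not nested
and that each function symbol is confined to one rule and one tuple of
arguments. Once repeated arguments are removed, two Henkin programs are
oid-equivalent exactly when their results can be made literally equal by
renaming function symbols and permuting their arguments. We also give a
homomorphism criterion for the entailment of a Henkin program by an
arbitrary second-order tuple-generating dependency. Both problems are
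NP-complete, although Henkin programs define schema mappings that are not
first-order.
\end{abstract}

\section{Introduction}

A conjunctive query can only return values that are present in its input.
Restructuring data often calls for more, because the target may contain
entities for which the source has no name. Query languages with object
creation \cite{ak,hy90} and schema mapping languages \cite{fkpt} meet this
need by generating object identifiers (oids), usually in the form of
Skolem terms.

One rule may well have to create objects of several kinds. Consider
\begin{multline*}
\mathit{Attends}(c,f(x,y),g(s,n)) \gets{}\\
\mathit{Mother}(c,x),\ \mathit{Father}(c,y),\ \mathit{Pupil}(c,s,n).
\end{multline*}
This rule links a child $c$ to a family, identified by the two parents, and
to a class, identified by a school $s$ and a grade $n$. Neither object
determines the other. We study programs made of such rules. Heads may
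contain several atoms and any number of function symbols, but terms are
not nested, and each function symbol is used in only one rule and always
with the same arguments. We call them \emph{Henkin programs}, because their
rules are the Skolemized forms of source-to-target dependencies with a
partially ordered quantifier prefix, the Henkin tgds of Gottlob, Pichler
and Sallinger \cite{gps}.

Our first topic is \emph{oid-equivalence}: do two programs return the same
result on every input, up to a bijection between the created oids? Hull
and Yoshikawa \cite{hy91} raised this question for nonrecursive ILOG and
proved decidability under a restriction called isolated oid creation.
Bonifati, Nutt, Torlone and Van den Bussche \cite{bntv} considered
\emph{sifo CQs}, which consist of one rule with one head atom containing one
function term. Building on work of Cohen \cite{cohen}, they characterized
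oid-equivalence of sifo CQs and showed it to be NP-complete. Their argument
counts the oids attached to each tuple of constants. As they point out,
such counts no longer suffice with two functions, since the way in which
the oids are paired also matters.

Our second topic is \emph{logical entailment} between programs read as
schema mappings, that is, as second-order tuple-generating dependencies
(SO-tgds \cite{fkpt}). Logical equivalence of general SO-tgds is undecidable
\cite{fpss}. Entailment is decidable for nested tgds \cite{kpss}, and it is
NP-complete for sifo CQs, where it has a characterization by a homomorphism
and a join dependency \cite{bntv}. Both of these positive results concern
first-order mappings. A Henkin rule with two unary functions, in contrast,
can already express 3-colorability.

Bonifati et al.\ name three directions in which to extend their work: more
functions, more head atoms, and more rules. Within the class of Henkin
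programs we take all three steps, for both of their main theorems. Our
contributions are the following.
\begin{enumerate}
\item
Two Henkin programs without repeated arguments in their function terms are
oid-equivalent if and only if their results become equal on every input
after one fixed renaming of function symbols and permutation of their
arguments (Theorem~\ref{thm:oid}). Oid-equivalence of Henkin programs is
therefore NP-complete.
\item
We characterize when an arbitrary program, possibly with shared function
symbols and nested terms, entails a Henkin rule (Theorem~\ref{thm:entail}).
\item
Deciding whether an arbitrary SO-tgd entails a Henkin program is
NP-complete, and so is logical equivalence of Henkin programs
(Corollary~\ref{cor:entail}). To our knowledge, the decidability of these
two problems has not been established before.
\end{enumerate}

Section~\ref{sec:appl} describes where Henkin programs arise, and
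Section~\ref{sec:prelim} gives the definitions. We treat oid-equivalence in
Section~\ref{sec:oid} and entailment in Section~\ref{sec:log}.
Section~\ref{sec:disc} compares the results and methods with earlier work
and states their limits.

\section{Applications of Henkin programs}\label{sec:appl}

A GLAV schema mapping is a finite set of dependencies of the form
$\forall\bar v\,(B\to\exists y_1\dots\exists y_k\,H)$. To execute it, a
system replaces each $y_i$ by a term $f_i(\bar z_i)$ with a new function
symbol. The choice of $\bar z_i$ determines when objects are shared. The
generator iBench \cite{ibench}, for instance, can take all variables, the
variables of a key, or a random set of variables. Whichever choice is made
for each $y_i$, the outcome is a Henkin program. It is a sifo CQ only if
there is a single dependency, $k=1$, and $H$ is a single atom. Our results
thus allow any two Skolemized GLAV mappings to be compared.

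Exporting relational data as a graph gives a similar picture. An edge
between two new nodes requires two function symbols, and the properties of
the nodes require further head atoms:
\[
\mathit{WorksAt}(f(e),g(d,l)),\ \mathit{Name}(f(e),n),\
\mathit{City}(g(d,l),l)\gets \mathit{Emp}(e,n,d,l).
\]

Finally, the composition of a sequence of GLAV mappings is expressed by an
SO-tgd, which in general has nested terms and equalities \cite{fkpt}. Our
entailment test puts no restriction on the premise. It can therefore check
whether such a composition meets a requirement stated as a Henkin program.

\section{Preliminaries}\label{sec:prelim}

We use the framework of \cite{bntv}, extended to several rules and head
atoms.

\subsection{Databases and object-creating programs}

Let $\dom$ be a countably infinite set of constants. An \emph{instance} is
a finite set of facts $R(a_1,\dots,a_n)$ with $a_i\in\dom$. \emph{Data terms}
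are built from constants with function symbols, and a data term that is not
a constant is an \emph{oid}. An \emph{extended instance} $J$ is a finite set
of facts whose entries are data terms. We write $\adom(J)$ for the set of
these entries and $\oids(J)$ for the oids among them.

A \emph{homomorphism} $J\to J'$ is a map $\adom(J)\to\adom(J')$ that fixes
constants and sends facts of $J$ to facts of $J'$. It treats oids as
indivisible values. It is \emph{strict} if it sends oids to oids. An
\emph{oid-isomorphism} is a strict bijective homomorphism that maps $J$
onto $J'$.

Fix disjoint source and target schemas. A \emph{rule} has the form
$H\gets B$. Its body $B$ is a finite set of source atoms whose entries are
variables. Its head $H$ is a finite set of target atoms whose entries are
terms built with function symbols from the set $\var(B)$ of variables of
$B$. A \emph{program} $P$ is a finite set of rules, and $\sym(P)$ is the set
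of function symbols occurring in it. We identify a rule with the program
consisting of that rule. A \emph{matching} $\alpha:B\to I$ in a source
instance $I$ is a map $\var(B)\to\dom$ with $\alpha(B)\subseteq I$. The
result of $P$ on $I$ is the extended instance
\[
P(I)=\bigcup\{\alpha(H)\mid (H\gets B)\in P,\ \alpha:B\to I\}.
\]

A map $\mu$ from constants to constants is applied to an extended instance
by replacing constants everywhere, also inside terms. Composing matchings
with $\mu$ shows that, for source instances $I$ and $I'$,
\begin{equation}\label{eq:mono}
\mu(I)\subseteq I'\quad\Longrightarrow\quad \mu(P(I))\subseteq P(I').
\end{equation}
We freely regard variables, and other objects that we construct, as
constants. A body then becomes an instance and a head an extended instance.

Write $P\sqsubseteq P'$ if $P(I)\subseteq P'(I)$ for all $I$, and
$P\equiv P'$ if $P(I)=P'(I)$ for all $I$. As for classical conjunctive
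queries \cite{cm},
\begin{equation}\label{eq:cm}
P\sqsubseteq P'\quad\Longleftrightarrow\quad
H\subseteq P'(B)\text{ for every rule $H\gets B$ of $P$}.
\end{equation}
One direction holds because $H\subseteq P(B)$, and the other follows
from~(\ref{eq:mono}).

\subsection{The Henkin case}

A program is \emph{plain} if the arguments of all its function terms are
variables.

\begin{definition}
A \emph{Henkin rule} is a plain rule in which all occurrences of a function
symbol $f$ have the same tuple of arguments, denoted by $\bar z_f$. A
\emph{Henkin program} is a finite set of Henkin rules, no two of which share
a function symbol. It is \emph{normal} if no tuple $\bar z_f$ contains a
variable twice.
\end{definition}

The tuples of different symbols may overlap in any way, and a target
predicate may occur any number of times, in any number of rules.

A Henkin program is made normal by replacing each term $f(\bar z_f)$ by a
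new symbol applied to the distinct variables of $\bar z_f$. Two matchings
agree on the old term exactly when they agree on the new one, so the result
on each instance changes only by an oid-isomorphism.

\section{Characterization of oid-equivalence for Henkin programs}
\label{sec:oid}

\subsection{Oid-equivalence and renamings}

\begin{definition}
Programs $P$ and $P'$ are \emph{oid-equivalent} if for every source instance
$I$ there is an oid-isomorphism from $P(I)$ to $P'(I)$.
\end{definition}

Let $\Phi$ and $\Phi'$ be finite sets of function symbols. A
\emph{substitution} $\theta:\Phi\to\Phi'$ assigns to each $g\in\Phi$, of
arity $n$ say, an $n$-ary symbol $f\in\Phi'$ and a permutation $\pi$ of
$\{1,\dots,n\}$. It acts on unnested terms by
\[
g(a_1,\dots,a_n)\ \longmapsto\ f(a_{\pi(1)},\dots,a_{\pi(n)}),
\]
and leaves variables and constants alone. It therefore acts on plain
programs and on their results, and $(\theta P)(I)=\theta(P(I))$. We call
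$\theta$ \emph{injective} if the underlying map on symbols is injective, and
a \emph{renaming} if that map is bijective.

\begin{proposition}\label{prop:easy}
Let $P$ and $P'$ be plain programs. If $\theta P\equiv P'$ for some renaming
$\theta:\sym(P)\to\sym(P')$, then $P$ and $P'$ are oid-equivalent.
\end{proposition}
\begin{proof}
A renaming is injective on terms, fixes constants and sends oids to oids.
So it restricts to an oid-isomorphism from $P(I)$ to $\theta(P(I))=P'(I)$.
\end{proof}

We will prove the converse for normal Henkin programs. The difficulty is
that an oid-isomorphism may ignore the arguments of the oids, and that the
isomorphisms for different instances may be unrelated. We therefore count
substitutions of increasingly special kinds, and show each time that
oid-equivalent programs have the same count.

\subsection{A polynomial invariant}

Let $P$ be a normal Henkin program, let $B$ be a source instance with active
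domain $V$, and let $F$ be an extended instance. For a vector
$w=(w_a)_{a\in V}$ of positive integers, let $B_w$ be the instance
\[
\{R((a_1,t_1),\dots,(a_n,t_n))\mid R(a_1,\dots,a_n)\in B,\
1\le t_i\le w_{a_i}\}.
\]
We call $t$ the \emph{index} of $(a,t)$. Let $P(B_w)^\flat$ be obtained from
$P(B_w)$ by erasing the index from every entry that is a constant. The oids
are left as they are. Define
\[
N_P(F,w)=\text{the number of strict homomorphisms } F\to P(B_w)^\flat .
\]
An oid-isomorphism from $P(B_w)$ to $P'(B_w)$ induces one from
$P(B_w)^\flat$ to $P'(B_w)^\flat$. Hence $N_P(F,w)$ is invariant under
oid-equivalence.

To compute this number, consider a strict homomorphism $\varphi:F\to P(B)$.
A \emph{slot} of $\varphi$ is a pair $(u,z)$, where $u\in\oids(F)$ and $z$
is a variable of $\bar z_f$, for $f$ the function symbol of $\varphi(u)$.
Its \emph{value} is the argument of $\varphi(u)$ in the position of $z$. A
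fact $e$ of $F$ \emph{links} two slots $(u,z)$ and $(u',z)$ with the same
variable if $u$ and $u'$ both occur in $e$. The connected components of the
slots under linking are the \emph{blocks} of $\varphi$. Since $\varphi(e)$
is produced by a single matching, linked slots have the same value. So each
block $C$ has a value $a(C)\in V$, and we put
\[
M_\varphi(w)=\prod_{C\text{ a block of }\varphi} w_{a(C)}.
\]

\begin{lemma}[Lifting homomorphisms]\label{lem:poly}
$N_P(F,w)=\sum_\varphi M_\varphi(w)$, where $\varphi$ ranges over the strict
homomorphisms $F\to P(B)$.
\end{lemma}
\begin{proof}
By (\ref{eq:mono}), erasing the indices inside oids turns a strict
homomorphism $\psi:F\to P(B_w)^\flat$ into a strict homomorphism
$\varphi:F\to P(B)$. Fix $\varphi$. A candidate $\psi$ above $\varphi$ is
given by choosing an index in $\{1,\dots,w_a\}$ for each slot, where $a$ is
the value of the slot. We claim that, for a fact $e$ of $F$, we have
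$\psi(e)\in P(B_w)^\flat$ if and only if slots linked by $e$ receive equal
indices.

If $\psi(e)\in P(B_w)^\flat$, then it comes from a single matching, which
gives each variable a single index. Conversely, suppose that the indices
agree. Take a rule, a head atom and a matching $\alpha$ in $B$ that produce
$\varphi(e)$. For each variable $z$ of this rule, let $t_z$ be the common
index of the slots $(u,z)$ with $u$ in $e$, or $1$ if there is no such slot.
Then $z\mapsto(\alpha(z),t_z)$ is a matching in $B_w$, and it yields
$\psi(e)$ in $P(B_w)^\flat$. This proves the claim.

The homomorphisms above $\varphi$ thus correspond to the choices of one
index per block, and there are $M_\varphi(w)$ such choices.
\end{proof}

\subsection{Counting substitutions}

Throughout this subsection, $P$ and $P'$ are oid-equivalent normal Henkin
programs.

The monomial $M_\varphi$ tells us which constants are used as arguments, but
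not by which oids. We recover this information by choosing a highly
symmetric $F$ and counting modulo a prime.

\begin{proposition}\label{prop:contain}
For every normal Henkin rule $R$, the number of substitutions
$\theta:\sym(R)\to\sym(P)$ with $\theta R\sqsubseteq P$ equals the number of
substitutions $\theta:\sym(R)\to\sym(P')$ with $\theta R\sqsubseteq P'$.
\end{proposition}
\begin{proof}
Let $R$ be $H\gets B$, and put $V=\var(B)$ and $O=\oids(H)$. Call a strict
homomorphism $\varphi_0:H\to P(B)$ \emph{balanced} if, for each $o\in O$, the
arguments of $\varphi_0(o)$ are a permutation of those of $o$. Each symbol
of $R$ has exactly one term in $O$, and the arguments of that term are
distinct. So by (\ref{eq:cm}) the substitutions with $\theta R\sqsubseteq P$
are in bijection with the balanced homomorphisms. Let $b$ be their number,
and let $b'$ be the corresponding number for $P'$. Choose a prime $p$
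larger than $b$, $b'$ and the arities of all function symbols of $P$ and
$P'$. It suffices to show that $b\equiv b'\pmod p$.

\emph{The instance $F$.} List the nonempty subsets of $O$ as
$S_1,\dots,S_r$, and let
\[
\Gamma=\prod_{j=1}^r(\mathbb Z/p\mathbb Z)^{2^j}.
\]
For $o\in O$, let $\Gamma_o$ be the subgroup of elements whose $j$th
component is zero whenever $o\in S_j$. For nonempty $S\subseteq O$, the
subgroup $\Gamma_S=\sum_{o\in S}\Gamma_o$ consists of the elements whose
$j$th component is zero whenever $S\subseteq S_j$. It therefore has
$p^{d(S)}$ cosets, where
\[
d(S)=\sum_{j\,:\,S\subseteq S_j}2^j .
\]
The number $d(S)$ determines the family of supersets of $S$, so $d$ is
injective. For $\gamma\in\Gamma$, let $H_\gamma$ be $H$ with each $o\in O$
replaced by a new oid named $(o,\gamma+\Gamma_o)$. Put
$F=\bigcup_\gamma H_\gamma$.

\emph{Fixed points.} The group $\Gamma$ acts on $F$ by translating cosets.
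Hence it acts on the strict homomorphisms $\varphi:F\to P(B)$, and
$M_\varphi$ is constant on each orbit. As $\Gamma$ is a $p$-group, every
orbit that is not a fixed point has size divisible by $p$. The fixed points
are the maps $\varphi(o,\gamma+\Gamma_o)=\varphi_0(o)$, where
$\varphi_0:H\to P(B)$ is a strict homomorphism.

We compute $M_\varphi$ for such a fixed point. A block of $\varphi_0$ has
the form $S\times\{z\}$ for a nonempty $S\subseteq O$. The slots of
$\varphi$ above this block are the pairs $((o,\gamma+\Gamma_o),z)$ with
$o\in S$, and they are linked only to one another. The coset
$\gamma+\Gamma_S$ is determined by such a slot and is preserved by links. On
the other hand, for fixed $\gamma$ these slots lie in one block $C_\gamma$,
thanks to the facts of $H_\gamma$. Moreover $C_\gamma=C_{\gamma+\delta}$ for
$\delta\in\Gamma_o$ and $o\in S$, because the two blocks share a slot. So
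the blocks above $S\times\{z\}$ correspond to the cosets of $\Gamma_S$.

Let $n(a,S)$ be the number of blocks of $\varphi_0$ that have value $a$ and
the form $S\times\{z\}$ for some $z$. We have shown that the exponent of
$w_a$ in $M_\varphi$ is
\[
\sum_{\emptyset\ne S\subseteq O} n(a,S)\,p^{d(S)} .
\]
Now $n(a,S)$ is at most the arity of a function symbol, so it is less than
$p$. Since $d$ is injective, the numbers $n(a,S)$ can be read off as digits
of this exponent in base $p$. The number of occurrences of $a$ among the
arguments of $\varphi_0(o)$ is $\sum_{S\ni o}n(a,S)$. Consequently
$M_\varphi$ determines whether $\varphi_0$ is balanced. All of this applies
to $P'$ as well, with the same rule for reading the monomial.

\emph{Comparing coefficients.} By Lemma~\ref{lem:poly}, $N_P(F,w)$ and
$N_{P'}(F,w)$ are polynomials in $w$. They agree on all positive integer
vectors, so they have the same coefficients. Consider the monomials that
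belong to a fixed point with balanced $\varphi_0$, for $P$ or for $P'$.
Modulo $p$, the sum of their coefficients is $b$ in the first polynomial and
$b'$ in the second. Hence $b\equiv b'\pmod p$.
\end{proof}

We next pass from containments to equalities. The \emph{shape} of an atom or
fact with unnested terms is obtained by replacing each function term by its
symbol and each other entry by $*$. Thus $T(x,f(x,y),g(y))$ has shape
$T(*,f,g)$. For a plain program $R$, let $\sh(R)$ be the set of shapes of
its head atoms. These are exactly the shapes that occur in results of $R$.
Let $J_s$ denote the set of facts of $J$ that have shape $s$. A substitution
$\theta$ acts on shapes, and it maps the set of all facts of shape $s$
bijectively onto the set of all facts of shape $\theta s$. The same holds
for atoms.

\begin{definition}
Let $R$ and $U$ be plain programs. A substitution
$\theta:\sym(R)\to\sym(U)$ is \emph{exact} from $R$ to $U$ if
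\[
\theta(R(I)_s)=U(I)_{\theta s}
\quad\text{for all $s\in\sh(R)$ and all instances $I$.}
\]
We write $\ex(R,U)$ for the number of exact substitutions, and $\inj(R,U)$
for the number of injective exact substitutions.
\end{definition}

An exact substitution maps $\sh(R)$ into $\sh(U)$.

\begin{proposition}\label{prop:exact}
$\ex(R,P)=\ex(R,P')$ for every plain program $R$.
\end{proposition}
\begin{proof}
Call two shapes of $R$ adjacent if they share a function symbol. Different
connected components of $\sh(R)$ have disjoint sets of symbols. So
$\ex(R,P)$ is a product with one factor per component, obtained by keeping
only the head atoms with shapes in that component. A shape $s$ without
function symbols is a component by itself. Its factor is the same for $P$
and $P'$, since oid-equivalence gives $P(I)_s=P'(I)_s$. We may therefore
assume that $\Sigma=\sh(R)$ is nonempty and connected, and that each of its
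shapes contains a function symbol.

Call $\theta:\sym(R)\to\sym(P)$ \emph{admissible} if
$\theta\Sigma\subseteq\sh(P)$. Since $\Sigma$ is connected and the rules of
$P$ share no symbols, the symbols in the image of an admissible $\theta$ all
belong to one rule $H\gets B$ of $P$. No other rule produces facts with a
shape in $\theta\Sigma$. Let $P^\theta$ be the rule with body $B$ whose head
consists of all atoms $A$ that have a shape in $\Sigma$ and satisfy
$\theta A\in H$. Its set of shapes is $\Sigma$. It is a normal Henkin rule,
because each symbol $g$ occurs in it only in the unique term that $\theta$
sends to $f(\bar z_f)$, where $f$ is the symbol assigned to $g$. By
construction,
\[
\theta(P^\theta(I)_s)=P(I)_{\theta s}
\quad\text{for all $s\in\Sigma$ and all $I$.}
\]
Since $\theta$ is injective on the facts of any one shape, we obtain:
\begin{enumerate}
\item[(a)] $\theta$ is exact from $R$ to $P$ if and only if $\theta$ is
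admissible and $R\equiv P^\theta$;
\item[(b)] for a normal Henkin rule $U$ with $\sh(U)=\Sigma$, we have
$\theta U\sqsubseteq P$ if and only if $\theta$ is admissible and
$U\sqsubseteq P^\theta$.
\end{enumerate}

Consider the finite family of rules $P^\theta$, indexed by the admissible
substitutions, and the corresponding family for $P'$. For $U$ as in (b), let
$\Delta(U)$ be the number of members of the first family that are
$\equiv U$, minus the number of such members of the second. Then $\Delta$ is
nonzero on only finitely many $\equiv$-classes. By (b) and
Proposition~\ref{prop:contain}, for every $U$ the sum of $\Delta$ over the
classes $\sqsupseteq U$ is zero. If $\Delta$ did not vanish everywhere, a
$\sqsubseteq$-maximal $U$ with $\Delta(U)\neq0$ would contradict this. So
each $\equiv$-class occurs equally often in the two families, and (a) gives
the result.
\end{proof}

The last counting step adapts Lov\'asz's passage from homomorphisms to
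injective homomorphisms \cite{lovasz}. Merging two symbols can destroy the
Henkin property, which is why Proposition~\ref{prop:exact} was proved for
all plain $R$.

\begin{proposition}\label{prop:inj}
$\inj(R,P)=\inj(R,P')$ for every plain program $R$.
\end{proposition}
\begin{proof}
We use induction on $|\sym(R)|$. Order $\sym(R)$ linearly. A \emph{folding}
is a substitution $\kappa:\sym(R)\to\sym(R)$ that sends no symbol to a
larger one and acts as the identity on the terms of every symbol in its
image. Every substitution $\theta:\sym(R)\to\sym(P)$ factors uniquely as
$\theta_0\circ\kappa$, with $\kappa$ a folding and
$\theta_0:\sym(\kappa R)\to\sym(P)$ injective. Indeed, $\kappa$ must send $g$
to the least symbol that has the same image symbol as $g$ under $\theta$,
$\theta_0$ must be the restriction of $\theta$, and this determines the
permutations of $\kappa$.

We claim that $\theta$ is exact from $R$ to $P$ if and only if $\kappa$ is
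exact from $R$ to $\kappa R$ and $\theta_0$ is exact from $\kappa R$ to $P$.
The if-direction follows by composition. For the other direction, let
$t\in\sh(\kappa R)$. Then
\[
(\kappa R)(I)_t=\bigcup_{s\in\sh(R),\ \kappa s=t}\kappa(R(I)_s).
\]
If $\theta$ is exact, the injection $\theta_0$ maps each set in this union
onto $P(I)_{\theta_0t}$. So these sets all coincide with their union, and
both $\kappa$ and $\theta_0$ are exact.

It follows that
\[
\ex(R,P)=\sum_\kappa \inj(\kappa R,P),
\]
where $\kappa$ ranges over the foldings that are exact from $R$ to
$\kappa R$. The same formula, with the same foldings, holds for $P'$. The
identity folding contributes $\inj(R,P)$ and $\inj(R,P')$ respectively.
Every other folding reduces the number of symbols, so by induction it
contributes equally to the two sums. The sums are equal by
Proposition~\ref{prop:exact}, and the result follows.
\end{proof}

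\subsection{Characterization of oid-equivalence}

Putting the propositions together gives our first main result.

\begin{theorem}\label{thm:oid}
For normal Henkin programs $P$ and $P'$, the following are equivalent:
\begin{enumerate}
\item $P$ and $P'$ are oid-equivalent;
\item there is a renaming $\theta:\sym(P)\to\sym(P')$ with
$\theta P\equiv P'$.
\end{enumerate}
\end{theorem}
\begin{proof}
Proposition~\ref{prop:easy} shows that (2) implies (1). Assume (1). The
identity is exact from $P$ to $P$, so Proposition~\ref{prop:inj} with $R=P$
yields an injective exact substitution $\theta$ from $P$ to $P'$. It maps
$\sym(P)$ injectively into $\sym(P')$, and $\sh(P)$ injectively into
$\sh(P')$. By symmetry there are also injections in the opposite direction,
so both maps are bijections. Thus $\theta$ is a renaming, and for every $I$,
\[
\theta(P(I))=\bigcup_{s\in\sh(P)}P'(I)_{\theta s}=P'(I).\qedhere
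\]
\end{proof}

For sifo CQs this is the characterization by permutations of creation
variables given in \cite{bntv}.

\begin{example}
The following pair is used in \cite{bntv} to illustrate the difficulty
caused by a second function:
\begin{align*}
Q&=T(x,f(y),g(x,z))\gets R(x,y),R(x,z),\\
Q'&=T(x,f(y),g(x,y))\gets R(x,y),R(x,z).
\end{align*}
In every fact produced by $Q'$, the argument of $f$ is also an argument of
$g$. This fails for $Q$, whether or not the arguments of $g$ are swapped. By
the theorem, the two queries are not oid-equivalent.
\end{example}

The theorem fails if a symbol may have two argument tuples, and also if it
may occur in two rules.

\begin{example}\label{ex:tuples}
Let $B=\{R(x,y,z),R(y,z,x),R(z,x,y)\}$ and
\begin{align*}
Q&=T(f(x,y,z),f(y,z,x))\gets B,\\
Q'&=T(f(y,z,x),f(x,y,z))\gets B.
\end{align*}
The result $Q(I)$ is a disjoint union of loops and directed triangles, and
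$Q'(I)$ is its reversal. So $Q$ and $Q'$ are oid-equivalent. A renaming that
maps $Q(B)$ to $Q'(B)$ must preserve the set of their three oids, so it must
rotate the arguments of $f$. But a rotation maps $Q(B)$ to itself, and
$Q(B)\ne Q'(B)$.
\end{example}

\begin{example}\label{ex:rules}
Let $P$ have the rules $T(f(x))\gets R(x)$ and $T(g(x))\gets S(x)$. Let $P'$
have the rules
\[
T(f(x))\gets R(x),\qquad T(f(x))\gets S(x),\qquad T(g(x))\gets R(x),S(x).
\]
These programs are oid-equivalent, since $|R|+|S|=|R\cup S|+|R\cap S|$. On
the instance $\{R(a),S(b)\}$, the result of $P$ uses two symbols and that of
$P'$ only one. Hence no renaming relates them.
\end{example}

\subsection{Computational complexity}

\begin{corollary}\label{cor:oid}
Oid-equivalence of Henkin programs is NP-complete.
\end{corollary}
\begin{proof}
Make both programs normal and guess a renaming $\theta$. By (\ref{eq:cm}),
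the containment $\theta P\sqsubseteq P'$ is certified by giving, for each
rule $H\gets B$ of $\theta P$ and each atom of $H$, a rule of $P'$ and a
matching in $B$ that produce this atom. The reverse containment is certified
in the same way. So the problem is in NP by Theorem~\ref{thm:oid}. It is
NP-hard because it includes the equivalence of conjunctive queries without
function symbols \cite{cm}.
\end{proof}

\begin{remark}
Corollary~\ref{cor:oid} remains true with nested terms, as long as each
symbol is confined to one rule and is always applied to the same tuple of
terms. Distinct function terms then have distinct outermost symbols.
Replacing every function term that is an entry of a head atom by a new
symbol of its own, applied to its distinct variables, gives an
oid-equivalent Henkin program.
\end{remark}

\section{Logical entailment of Henkin programs interpreted as schema
mappings}\label{sec:log}

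A program $P$ can also be read as the second-order sentence that
existentially quantifies its function symbols and asserts all its rules. Let
$I$ be a source instance and $J$ a target instance. Then $(I,J)$
\emph{satisfies} $P$ if the symbols of $P$ can be interpreted as functions on
$\dom$ so that every fact of $P(I)$ evaluates to a fact of $J$. This is the
semantics of SO-tgds \cite{fkpt}. Programs are the SO-tgds without
equalities, and plain programs are the plain SO-tgds of \cite{plain}.
Equalities will be added in Corollary~\ref{cor:entail}.

When $P$ is plain, the values of distinct oids of $P(I)$ can be chosen
independently. So $(I,J)$ satisfies a plain program $P$ if and only if there
is a homomorphism $P(I)\to J$. In particular, for sifo CQs we have the
semantics used in \cite{bntv}.

We say that $P$ \emph{entails} $Q$ if every pair that satisfies $P$ also
satisfies $Q$. \emph{Logical equivalence} is entailment in both directions.
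We start from the usual reformulation in terms of the chase
(cf.\ \cite{fkpt,kpss}).

\begin{lemma}\label{lem:chase}
A program $P$ entails a plain program $Q$ if and only if for every source
instance $I$ there is a homomorphism $Q(I)\to P(I)$.
\end{lemma}
\begin{proof}
If $(I,J)$ satisfies $P$, then evaluation is a homomorphism $P(I)\to J$.
Composing it with a homomorphism $Q(I)\to P(I)$ shows that $(I,J)$ satisfies
$Q$.

Conversely, suppose that $P$ entails $Q$, and let $I$ be given. Interpret
the symbols of $P$ \emph{freely}, that is, by injective functions whose
ranges are pairwise disjoint and avoid $\adom(I)$. Distinct data terms over
$\adom(I)$ then have distinct values. Let $J$ be the evaluation of $P(I)$.
The pair $(I,J)$ satisfies $P$, so there is a homomorphism $Q(I)\to J$.
Undoing the evaluation gives a homomorphism $Q(I)\to P(I)$.
\end{proof}

\subsection{Nested dependencies}

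Every sifo CQ is equivalent to a nested tgd, and hence to a first-order
sentence \cite{bntv}. This is no longer so with two functions, for a reason
familiar from the study of Henkin quantifiers \cite{bg,gps}.

\begin{example}\label{ex:color}
Consider the rule $T(x,y,f(x),g(y))\gets E(x,y)$. Given a graph without
loops, let $I$ contain $E(a,b)$ for each edge $(a,b)$ and $E(a,a)$ for each
vertex $a$. Let $J$ contain $T(a,b,c,c')$ for each edge and all distinct
$c,c'\in\{1,2,3\}$, and $T(a,a,c,c)$ for each vertex and all
$c\in\{1,2,3\}$. The facts $E(a,a)$ force $f$ and $g$ to agree on vertices.
So $(I,J)$ satisfies the rule exactly when the graph is 3-colorable, which
is not a first-order property.
\end{example}

The decision procedure for nested tgds \cite{kpss} therefore does not cover
Henkin rules.

\subsection{Stars and supports}

Let $B$ be a body and $V=\var(B)$. For $W\subseteq V$ and $v\in V$, let $v^W$
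be $v$ itself if $v\in W$, and a new element otherwise. Let $B^W$ be the
image of $B$ under $v\mapsto v^W$. It is a copy of $B$ that shares exactly
the variables in $W$ with $B$. Note that $B^V=B$.

\begin{definition}
The \emph{star} of $B$ is the instance $B^*=\bigcup_{W\subseteq V}B^W$. The
\emph{support} of an element of $B^*$ is given by
\[
\supp(v)=\{v\}\quad(v\in V),\qquad \supp(v^W)=W\quad(v\notin W).
\]
The support of a data term over $\adom(B^*)$ is the union of the supports of
the elements that occur in it.
\end{definition}

Think of $B$ as the current matching, and of $B^W$ as a representative
chosen among all matchings that agree with it on $W$. The support of an
element is then a set of variables whose values suffice to find that
element.

\subsection{Colored copies}

The following construction will be used to show that entailment can always
be explained by such representatives. Fix a positive integer $N$, and let
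$K$ be an instance. A \emph{coloring} of $K$ is a map $c$ from the set of all
subsets of $\adom(K)$ to $\{1,\dots,N\}$. For $a\in\adom(K)$ put
\[
e_c(a)=\bigl(a,\ c|_{\{A\,\mid\,a\notin A\}}\bigr),
\qquad\text{and let}\qquad K^+=\bigcup_c e_c(K).
\]
The projection $\pr$ on the first component maps $K^+$ to $K$, and
$\pr\circ e_c$ is the identity. If $b\in\adom(K^+)$ and $\pr(b)\notin A$,
then the second component of $b$ assigns a number to $A$. We call it the
\emph{$A$-color} of $b$.

\begin{lemma}\label{lem:colors}
Let $A\subseteq\adom(K)$.
\begin{enumerate}
\item For $a\in A$, the element $e_c(a)$ does not depend on $c(A)$. For
$a\notin A$, its $A$-color is $c(A)$.
\item If $b$ and $b'$ occur in a common fact of $K^+$, and neither projects
into $A$, then they have the same $A$-color.
\end{enumerate}
\end{lemma}
\begin{proof}
The first item restates the definition. For the second, the common fact lies
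in some $e_c(K)$, so both colors equal $c(A)$.
\end{proof}

\subsection{Decidability of logical entailment}

\begin{theorem}\label{thm:entail}
Let $P$ be any program. Let $Q$ be a Henkin rule $H\gets B$ with function
terms $g_1(\bar z_1),\dots,g_k(\bar z_k)$, and let $Z_i$ be the set of
variables in $\bar z_i$. Then $P$ entails $Q$ if and only if there is a
homomorphism $\eta:H\to P(B^*)$ such that
\[
\supp\bigl(\eta(g_i(\bar z_i))\bigr)\subseteq Z_i
\qquad\text{for } i=1,\dots,k.
\]
\end{theorem}

Here the variables in $V=\var(B)$ are regarded as constants, so $\eta$ fixes
those that are entries of atoms of $H$.

\paragraph{Proof of sufficiency.}
Let $I$ be a source instance. For each $W\subseteq V$ and each map
$\sigma:W\to\dom$ that extends to a matching $B\to I$, choose one such
extension and call it $\hat\sigma$. For a matching $\beta:B\to I$, define
$\beta^*$ on $\adom(B^*)$ by
\[
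\beta^*(v^W)=\widehat{\beta|_W}(v).
\]
For $v\in W$ the right-hand side is $\beta(v)$. So $\beta^*$ is well defined
and extends $\beta$. It maps every $B^W$ into $I$, whence
$\beta^*(P(B^*))\subseteq P(I)$ by (\ref{eq:mono}). Moreover, for a data term
$t$, the term $\beta^*(t)$ depends only on the restriction of $\beta$ to
$\supp(t)$.

By the condition on supports, we can therefore define $\chi$ on the oids of
$Q(I)$ by
\[
\chi\bigl(g_i(\beta(\bar z_i))\bigr)=\beta^*\bigl(\eta(g_i(\bar z_i))\bigr),
\]
and let it fix constants. For every matching $\beta$ we have
$\chi(\beta(H))=\beta^*(\eta(H))\subseteq P(I)$. Thus $\chi$ is a
homomorphism $Q(I)\to P(I)$, and Lemma~\ref{lem:chase} applies.

\paragraph{Proof of necessity.}
Suppose that $P$ entails $Q$. Let $n\geq1$ bound the number of variables in
each rule of $P$. Put $m=n|H|$ and $N=kn(m+1)+1$. Using $N$ colors, define
\[
I_0=B,\qquad I_\ell=I_{\ell-1}^+\quad(1\le\ell\le m+1),\qquad I=I_{m+1}.
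\]
Let $\pr_\ell$ be the composite projection from $I$ to $I_\ell$, and write
$h=\pr_0$. By Lemma~\ref{lem:chase} we can fix a homomorphism
$\chi:Q(I)\to P(I)$. We will read off $\eta$ from the behavior of $\chi$ on
one suitable matching.

\emph{Step 1: choosing the matching.}
For $1\le\ell\le m+1$, choose a coloring $c_\ell$ of $I_{\ell-1}$, uniformly
and independently at random. Let $\omega_0$ be the identity on $V$, let
$\omega_\ell=e_{c_\ell}\circ\omega_{\ell-1}$, and let $\omega=\omega_{m+1}$.
Then $\omega$ is a matching $B\to I$, and
$\pr_\ell\circ\omega=\omega_\ell$. Put
\[
t_i=\chi\bigl(g_i(\omega(\bar z_i))\bigr),\qquad
A_{\ell,i}=\omega_{\ell-1}(Z_i),
\]
and let $D_i$ be the set of constants that occur in $t_i$. As $t_i$ is an
entry of $P(I)$, we have $|D_i|\le n$.

Call the pair $(\ell,i)$ \emph{bad} if there is a $b\in D_i$ such that
$\pr_{\ell-1}(b)\notin A_{\ell,i}$ and the $A_{\ell,i}$-color of
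$\pr_\ell(b)$ equals $c_\ell(A_{\ell,i})$. To bound the probability of this,
fix all colorings other than $c_\ell$. This fixes $A=A_{\ell,i}$. Next fix
all values of $c_\ell$ other than $c_\ell(A)$. By
Lemma~\ref{lem:colors}(1) this fixes $\omega_\ell$ on $Z_i$, and hence it
fixes $\omega$ on $Z_i$, the term $t_i$ and the set $D_i$. The value
$c_\ell(A)$ is still uniformly distributed, and at most $n$ of its $N$
possible values make $(\ell,i)$ bad. So the probability that some pair is bad
is at most $k(m+1)n/N<1$. From now on we fix colorings for which no pair is
bad.

\emph{Step 2: choosing a level.}
Each of the at most $|H|$ facts of $\chi(\omega(H))$ is produced by a
matching of a rule of $P$ in $I$. The images of the bodies under these
matchings form an instance $K\subseteq I$ with
\[
\chi(\omega(H))\subseteq P(K)\qquad\text{and}\qquad|\adom(K)|\le m .
\]
In particular $D_i\subseteq\adom(K)$. For $0\le\ell\le m+1$ let
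\[
L_\ell=\{b\in\adom(K)\mid \pr_\ell(b)=\omega_\ell(h(b))\}.
\]
Applying the projections shows that
$L_0\supseteq L_1\supseteq\dots\supseteq L_{m+1}$. Since $|L_0|\le m$, there
is an $\ell\geq1$ with $L_{\ell-1}=L_\ell$. Fix such an $\ell$ and call this
set $L$.

\emph{Step 3: paths from $D_i$ to $L$.}
Call two elements of $\adom(K)$ adjacent if they occur in a common fact of
$K$. We claim:
\begin{quote}
If $b_0,\dots,b_r$ is a path, with $r\geq0$, such that $b_0\in D_i$,
$b_r\in L$ and $b_0,\dots,b_{r-1}\notin L$, then $h(b_r)\in Z_i$.
\end{quote}
Suppose that $h(b_r)\notin Z_i$, and let $A=A_{\ell,i}$. We first show that
no $\pr_{\ell-1}(b_j)$ lies in $A$. If
$\pr_{\ell-1}(b_j)=\omega_{\ell-1}(z)$ with $z\in Z_i$, then projecting to
$I_0$ gives $h(b_j)=z$. Hence $b_j\in L_{\ell-1}=L$, so $j=r$, contrary to
$h(b_r)\notin Z_i$.

All the elements $\pr_\ell(b_j)$ therefore have an $A$-color. Consecutive
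ones occur in a common fact of $I_\ell$, so these colors are equal by
Lemma~\ref{lem:colors}(2). Since $b_r\in L_\ell$, the element
$\pr_\ell(b_r)$ lies in the image of $e_{c_\ell}$, and its $A$-color is
$c_\ell(A)$. Then $\pr_\ell(b_0)$ has this color too, so $(\ell,i)$ is bad.
This contradiction proves the claim.

\emph{Step 4: mapping $K$ into the star.}
Consider the connected components of the adjacency graph restricted to
$\adom(K)-L$. For such a component $C$, put
\[
W_C=\{h(a)\mid a\in L\text{ is adjacent to an element of }C\}.
\]
Define $\mu(b)=h(b)$ for $b\in L$, and $\mu(b)=h(b)^{W_C}$ for $b\in C$.

Let $e$ be a fact of $K$, so that $h(e)\in B$. If all entries of $e$ are in
$L$, then $\mu(e)=h(e)$. Otherwise its entries outside $L$ lie in a single
component $C$, and $h$ maps its other entries into $W_C$. In that case
$\mu(e)$ is the copy of $h(e)$ in $B^{W_C}$. Hence $\mu(K)\subseteq B^*$, and
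(\ref{eq:mono}) gives
\[
\mu(\chi(\omega(H)))\subseteq P(B^*).
\]
If a variable $x$ is an entry of an atom of $H$, then $\omega(x)$ occurs in
$P(K)$ and hence in $K$. It belongs to $L_{m+1}\subseteq L$, so
$\mu(\omega(x))=x$. It follows that $\eta(g_i(\bar z_i))=\mu(t_i)$ defines a
homomorphism $\eta:H\to P(B^*)$.

It remains to check that $\supp(\mu(b))\subseteq Z_i$ for every $b\in D_i$.
If $b\in L$, this is the claim of Step~3 with $r=0$. If $b$ lies in a
component $C$, then every element of $L$ adjacent to $C$ is the end of a path
from $b$ as in the claim. Hence $\supp(\mu(b))\subseteq W_C\subseteq Z_i$.
\qed

\begin{example}
Let $B=\{E(x,y),R(x,u),S(y,v)\}$ and
\begin{align*}
P&=T(x,y,f_1(x,u),f_2(y,v))\gets B,\\
Q&=T(x,y,g_1(x),g_2(y))\gets B.
\end{align*}
Fixing $x$ and $y$, and sending $u$ to $u^{\{x\}}$ and $v$ to $v^{\{y\}}$,
gives a matching of $B$ in $B^*$. The two oids that $P$ creates from this
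matching have supports $\{x\}$ and $\{y\}$. So $P$ entails $Q$.
\end{example}

\begin{example}
Bonifati et al.\ give the following pair, in which entailment holds for each
function separately but not for both together:
\begin{align*}
P&=T(x,f_1(z_1,y_1),f_2(z_2,y_2))\gets R(x,z_1,z_2),S(z_1,y_1),S(z_2,y_2),\\
Q&=T(x,g_1(u),g_2(u))\gets R(x,u,x),R(x,x,u),S(u,v_1),S(x,v_2).
\end{align*}
Theorem~\ref{thm:entail} explains the failure. In the star of the body of
$Q$, every $R$-fact with first entry $x$ also has $x$ as its second or third
entry. So one of the two oids created by $P$ has $x$ in its support, whereas
only $u$ is permitted.
\end{example}

The star has exponential size, but only a small part of it is needed in a
certificate. Recall that in a general SO-tgd the bodies may also contain
equalities between terms, and that every variable must occur in a source
atom \cite{fkpt}.

\begin{corollary}\label{cor:entail}
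Deciding whether a given SO-tgd entails a given Henkin program is
NP-complete. Logical entailment and logical equivalence between Henkin
programs are NP-complete as well.
\end{corollary}
\begin{proof}
We first remove the equalities from the premise $\mathcal M$. Repeatedly
split an equality $f(\bar s)=f(\bar t)$ into equalities between the
arguments, and eliminate an equality between variables by identifying them.
Delete a rule if it equates a variable with a function term, or two terms
with different outermost symbols. In polynomial time this yields a program
$P$. It applies a rule of $\mathcal M$ exactly to those matchings that make
the two sides of each equality the same data term. So $\mathcal M$ entails
$P$. Under a free interpretation no other matchings satisfy the equalities,
so the pair $(I,J)$ constructed in the proof of Lemma~\ref{lem:chase}
satisfies $\mathcal M$. That proof then shows that every plain program
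entailed by $\mathcal M$ is entailed by $P$. We may thus replace $\mathcal M$
by $P$.

The rules of the conclusion share no function symbols, so it suffices to
test each of its rules $H\gets B$ separately. For each atom of $H$, guess a
rule of $P$, one of its head atoms, and a matching of its body in $B^*$. An
element of $B^*$ is written as a variable together with a set of variables.
Membership of a fact in $B^*$ is easy to test: if the fact contains a new
element $v^W$ it must belong to $B^W$, and otherwise it must belong to $B$.
We can then check in polynomial time that the facts produced define a
homomorphism $\eta$ as in Theorem~\ref{thm:entail}. This puts all three
problems in NP.

For conjunctive queries without function symbols, Lemma~\ref{lem:chase} says
that $P$ entails $Q$ exactly when $Q\sqsubseteq P$. Containment and
equivalence of such queries are NP-hard \cite{cm}.
\end{proof}

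\subsection{From oid-equivalence to logical entailment}

It is asked in \cite{bntv} whether oid-equivalence implies logical entailment
for plain SO-tgds. It does: an oid-isomorphism and its inverse are
homomorphisms, so Lemma~\ref{lem:chase} applies in both directions. In
particular, oid-equivalent Henkin programs are logically equivalent. The
converse fails already for sifo CQs \cite{bntv}.

\section{Discussion}\label{sec:disc}

For Henkin programs, both kinds of equivalence have the same complexity as
equivalence of ordinary conjunctive queries, however many functions, head
atoms and rules are present. We close with the sources of our methods and
with what the results leave out.

\paragraph{Counting and bag semantics}
Multiplying the elements of a body and inspecting a monomial of the resulting
polynomial is the method of Cohen \cite{cohen,cohen26}, on which the
single-function theorem of \cite{bntv} rests. Chen and Mengel
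\cite{chenmengel} characterize, in a related way, the conjunctive queries
that always have equally many answers. DeHaan \cite{dehaan} proved
NP-completeness of equivalence for conjunctive queries that return nested
sets and bags. The groups formed by such queries make up a hierarchy, whereas
the oids of a Henkin rule may group the matchings in crossing ways. The
cancellation of nontrivial orbits modulo a prime is a standard device in
modular homomorphism counting \cite{fj}. What we add is the choice of the
group in Proposition~\ref{prop:contain}, which makes the digits of the
exponents reveal the arguments of every oid, and the use of shapes to obtain
a single renaming for a whole program.

\paragraph{Henkin programs and nested dependencies}
Choosing representative matchings, and finding a color that a given oid does
not use, are both ideas from the single-function proof in \cite{bntv}, which
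is in turn close to the procedure of \cite{kpss}. With one function it is
enough to glue copies of the body along one set of variables. With several
functions the gluings interfere, and the tower $I_0,\dots,I_{m+1}$ serves to
find a level at which they can be told apart. Tagging elements by functions
on subsets is reminiscent of the covers of Hodkinson and Otto \cite{ho}, and
the iteration was suggested by the iterated group extensions of Auinger and
Steinberg \cite{as}. Theorem~\ref{thm:entail} covers nested tgds as premises.
It does not cover all nested tgds as conclusions, since their Skolemized
forms may share symbols between rules. It thus complements the decidability
result of \cite{kpss}.

\paragraph{Containment}
One version of oid-containment asks for a homomorphism $Q(I)\to P(I)$ for
every $I$. By Lemma~\ref{lem:chase} and Corollary~\ref{cor:entail}, this
problem is NP-complete when $Q$ is a Henkin program. Another version asks for
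an injective homomorphism. For rules $T(f(\bar v))\gets B$, where $\bar v$
lists all variables of $B$, this is bag-set containment of Boolean
conjunctive queries. Two recent preprints show that problem to be undecidable
\cite{bag1,bag2}.

\paragraph{ILOG and plain SO-tgds}
We have not treated oid-equivalence of programs in which a symbol has several
argument tuples or occurs in several rules, nor entailment with such programs
as conclusions. Our results therefore do not settle the questions recalled in
\cite{bntv} about general object-creating conjunctive queries, nonrecursive
ILOG and plain SO-tgds. Examples~\ref{ex:tuples} and~\ref{ex:rules} show
that a characterization of oid-equivalence for these classes must allow
isomorphisms that do not come from a renaming.

\end{document}
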